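\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\nrm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Periodic Tracking Without Preview for Block Strict-Feedback Systems Under Vanishing Actuator and State Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how little authority suffices for constrained tracking when that authority fades and returns without notice. The plant is a known block strict-feedback system with $N$ states and constant or periodic coefficients, and the reference is periodic. The state and input boxes exceed periodic, possibly degenerate, \emph{core} boxes containing the reference motion by a measured \emph{reserve} $b(t)>0$. The reserve contracts at most at a known exponential rate, but it may tend to zero and may stay negligible for arbitrarily long. Fix a positive nondecreasing function $\phi$ with $\int_0^1\phi(r)r^{-N-1}dr<\infty$, such as $r^p$ with $p>N$. We prove that one sampled-data law without preview meets all constraints from every initial state that is recoverable under each constant reserve, and reaches the reference exactly once $\int\phi(b)\,dt$ exceeds a fixed budget. No larger set of initial states admits this guarantee. For $N\geq2$, neither the condition on $\phi$ nor the exponential contraction limit can be weakened over this class of plants. In particular, $p=N$ fails. The law is derived from a converse Lyapunov theorem for chain reachability and is not in closed form.
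\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{erating}, faults, and intermittent power can consume nearly all the authority that an actuator has beyond its nominal task. A designer then needs to know how much authority must come back, how fast it may be lost, and whether its return must be known in advance. For constant bounds and linear plants, the answer is classical. Every stabilizable plant without eigenvalues in the open right half-plane is globally stabilizable by arbitrarily small inputs \cite{teel,ssy}. For nonlinear plants, barrier Lyapunov functions \cite{tee} and state transformations \cite{zhao} enforce output and state constraints, while adaptive control barrier functions accommodate moving input bounds \cite{xiao}. However, these results certify particular designs and do not identify the authority that the task itself requires.

Kumar, Gopikannan, Kumar, and Sinha \cite{apc} recently developed admissibility-preserving control for block strict-feedback systems in moving asymmetric state and input boxes. They assume that each actuator bound contracts more slowly than a given exponential and stays above a positive floor in magnitude. Exponential tracking then follows on a Lyapunov sublevel set that passes a compatibility test. Their rate condition arises from the dynamics of their input realization, which leaves open whether it has any meaning for other controllers. Dong, Guo, and Berger \cite{dong} allow partial or complete loss of actuation in second-order plants and estimate how long a prescribed error bound survives.

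Authority without a floor is better understood for linear plants. Null controllability under constrained inputs is characterized by the divergence of an integral along the adjoint solutions \cite{sb}, but the steering input uses the future of the data. Causal stabilization is available for classes of persistently excited systems \cite{ccls,cs} and under denial of service \cite{dt}. In both settings, the duration of the outages is restricted.

For nonlinear plants, motion under arbitrarily small constant authority is described by the chains of Conley \cite{conley,akin}, as developed by Colonius and Kliemann \cite{ck}. However, a chain may use a jump at every step, and chains with different tolerances may follow unrelated routes. A controller that follows one of them can lose all its progress during an outage. The Lyapunov functions of this theory \cite{conley,abc,bsw} do not remove the difficulty. They certify that certain transfers are impossible, and they are constant on the components within which transfers are possible.

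We are not aware of a result for general nonlinear plants that permits unannounced outages of unbounded length together with authority that tends to zero. We obtain one for known block strict-feedback plants with periodic references by keeping the rate condition of \cite{apc} and discarding the floor. The contributions are as follows.

\begin{itemize}
\item Every initial state that is recoverable under each constant reserve is recovered by one law without preview, under every reserve that obeys the rate condition and satisfies $\int_0^\infty\phi(b)\,dt=\infty$ (Theorem~\ref{thm:main}). The function $\phi$ is fixed in advance and need only satisfy a Dini condition that depends on the plant through the state dimension alone. This set of initial states is maximal.
\item A converse Lyapunov theorem is proved for chain reachability (Theorem~\ref{thm:lyap}). It gives one bounded function that need never increase, and that a jump of any size can lower by a prescribed amount.
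\item For all block sizes with at least two states in total, both hypotheses are shown to be sharp over the class of plants with periodic coefficients (Theorem~\ref{thm:sharp}). The result fails for every $\phi$ that violates the Dini condition. Under any superexponential contraction limit, it fails for some $\phi$ that satisfies that condition. These obstructions apply to all deterministic causal controllers.
\end{itemize}

\section{Problem Formulation}
The infinity norm is written $\nrm{\cdot}$, and distances and Lipschitz constants refer to it. Convergence of compact sets is in the Hausdorff metric. We use repeatedly that a uniformly bounded sequence of nonempty compact sets has a convergent subsequence. Smooth means $C^\infty$, and $e_1$ is the first coordinate vector.

Consider the block strict-feedback plant
\begin{equation}\label{eq:plant}
\dot x_i=f_i(t,x_{1:i})+G_i(t,x_{1:i})x_{i+1},\quad i=1,\ldots,n,
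\end{equation}
where $x_i\in\R^m$ and $x_{1:i}=(x_1,\ldots,x_i)$. The input is $u=x_{n+1}$, the output is $y=x_1$, and the measured state is $x=x_{1:n}\in\R^N$ with $N=nm$.

\begin{assumption}[Model]\label{ass:model}
The maps $f_i$ and $G_i$ are known, smooth, and $T$-periodic in $t$, and each $G_i$ is invertible everywhere.
\end{assumption}
Time-invariant plants satisfy the periodicity requirement for every $T>0$. The output is flat \cite{flat}, since it determines the trajectory through $x_{i+1}=G_i^{-1}(\dot x_i-f_i)$. More precisely, differentiation along \eqref{eq:plant} defines a block triangular diffeomorphism
\begin{equation}\label{eq:flat}
\Theta_t:(x,u)\mapsto(y,\dot y,\ldots,y^{(n)})
\end{equation}
of $\R^{N+m}$, and both $\Theta_t$ and $\Theta_t^{-1}$ are jointly smooth in all variables. Every $C^{n+1}$ function $y$ is therefore the output of a unique trajectory, whose input is $C^1$.

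\begin{assumption}[Reference and cores]\label{ass:ref}
The reference $y_d$ is known, $C^{n+1}$, and $T$-periodic. Its trajectory $(x^*,u^*)$ satisfies $x^*(t)\in\mathbb{X}^0(t)$ and $u^*(t)\in\mathbb{U}^0(t)$, where the \emph{cores} $\mathbb{X}^0(t)\subset\R^N$ and $\mathbb{U}^0(t)\subset\R^m$ are known compact boxes with continuous $T$-periodic bounds.
\end{assumption}
The cores describe what is permanently available. They may be asymmetric, the reference may touch their faces, and their sides may have length zero. For example, $\mathbb{U}^0(t)=\{u^*(t)\}$ leaves no permanent authority for feedback. We write $z^*\coloneqq x^*(0)$.

A \emph{reserve profile} is a continuous function $b:[0,\infty)\to(0,1]$. A trajectory with measurable input is \emph{admissible} under $b$ if
\begin{equation}\label{eq:adm}
\dist(x(t),\mathbb{X}^0(t))<b(t),\quad \dist(u(t),\mathbb{U}^0(t))<b(t)
\end{equation}
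for all and for almost all $t\geq0$, respectively. It \emph{recovers} its initial state if, in addition, $y(t)-y_d(t)\to0$.

\begin{assumption}[Contraction rate]\label{ass:rate}
The current reserve is measured and, for a known $\lambda>0$,
\begin{equation}\label{eq:rate}
b(t)\geq e^{-\lambda(t-s)}b(s),\qquad t\geq s\geq0.
\end{equation}
\end{assumption}
Let $\mathcal{B}_\lambda$ denote the class of these profiles. The physical boxes need only contain the sets in \eqref{eq:adm}, so their faces may move independently and aperiodically. If the gap between each physical face and the corresponding core face is positive and satisfies \eqref{eq:rate}, then $b$ can be taken as the minimum of $1$ and all the gaps. For $\mathbb{U}^0=\{0\}$, this condition on the input faces is the rate condition of \cite{apc}.

For a fixed initial state, a \emph{causal controller} is a map from profiles to inputs such that profiles agreeing on $[0,t]$ receive inputs agreeing almost everywhere on $[0,t]$. This includes every well-posed deterministic feedback without preview, with or without memory. Our benchmark is the set $\mathcal{R}$ of initial states that, for each $\delta\in(0,1]$, are recovered by some input under the constant profile $b\equiv\delta$. It does not depend on a design method, and it contains every state that can be recovered inside the cores.

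A \emph{gauge} is a nondecreasing function $\phi:(0,1]\to(0,\infty)$, extended by $\phi(r)=\phi(1)$ for $r>1$. It is a \emph{Dini gauge} if
\begin{equation}\label{eq:dini}
\int_0^1\frac{\phi(r)}{r^{N+1}}\,dr<\infty .
\end{equation}
This property is unchanged when $\phi(r)$ is replaced by $\phi(\kappa r)$ with $\kappa>0$. The gauges $r^p$ with $p>N$ and $r^N/\ln^2(e/r)$ satisfy \eqref{eq:dini}, whereas $r^N$ does not.

\begin{problem}[Tracking under a vanishing reserve]\label{prob}
Determine the gauges $\phi$ with the following property. For all data satisfying Assumptions~\ref{ass:model} and \ref{ass:ref} and every $x(0)\in\mathcal{R}$, some causal controller recovers $x(0)$ under every $b\in\mathcal{B}_\lambda$ such that
\begin{equation}\label{eq:div}
\int_0^\infty\phi(b(t))\,dt=\infty .
\end{equation}
\end{problem}
Constant profiles satisfy \eqref{eq:rate} and \eqref{eq:div}, so no state outside $\mathcal{R}$ can be served in this sense, even with preview. Moreover, by \eqref{eq:rate}, any profile that does not tend to zero satisfies \eqref{eq:div} for every gauge, however long its outages are.

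\section{Tracking Under a Vanishing Reserve}
This section shows that every Dini gauge has the property in Problem~\ref{prob}. We first convert the reserve available in one period into a small jump of the state. We then construct a Lyapunov function that accumulates the progress made by jumps of all sizes, and finally close the loop. Assumptions~\ref{ass:model} and \ref{ass:ref} hold throughout.

\subsection{Steering over One Period}
For $\delta\in[0,1]$, let $\mathcal{T}_\delta$ be the set of state paths of \eqref{eq:plant} on $[0,T]$ whose state and measurable input stay at distance at most $\delta$ from their cores. Define
\begin{equation}
\F\coloneqq\{(x(0),x(T))\mid x\in\mathcal{T}_0\}.
\end{equation}
If $(z,z')\in\F$, we call $z'$ a \emph{successor} of $z$. Thus, a successor is reached in one period without using any reserve. Note that $(z^*,z^*)\in\F$.

\begin{lemma}\label{lem:compact}
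If $x^k\in\mathcal{T}_{\delta_k}$ and $\delta_k\to\delta$, then a subsequence of $x^k$ converges uniformly to an element of $\mathcal{T}_\delta$. In particular, $\F$ is compact.
\end{lemma}
\begin{proof}
The states, inputs, and state derivatives are uniformly bounded. Along a subsequence, the states converge uniformly and the inputs converge weakly-$*$ in $L^\infty$. The integral form of \eqref{eq:plant} passes to the limit because it is affine in $u$. The componentwise bounds pass to the limit as well.
\end{proof}

\begin{lemma}\label{lem:steer}
There is $c\in(0,1]$ with the following property. Let $\beta\in(0,1]$, $\hat x\in\mathcal{T}_0$, and $\nrm{z-\hat x(0)}\leq c\beta$. Then some $C^1$ input $u$, equal to $u^*$ near $0$ and $T$, steers $x(0)=z$ to $x(T)=\hat x(T)$ with
\begin{equation}\label{eq:steer}
\nrm{x(t)-\hat x(t)}\leq\frac{\beta}{2},\quad \dist(u(t),\mathbb{U}^0(t))\leq\frac{\beta}{2}
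\end{equation}
for all $t\in[0,T]$.
\end{lemma}
\begin{proof}
Put $\eta=c\beta$, and let $\hat u$ be the input of $\hat x$. Both $\hat u(t)-u^*(t)$ and $0$ belong to the box $\mathbb{U}^0(t)-u^*(t)$, which is convex and varies continuously. Replace $\hat u-u^*$ by zero on short intervals at the two ends of $[0,T]$, mollify at a much shorter scale, and add $u^*$. This gives a $C^1$ input $\tilde u$, equal to $u^*$ near $0$ and $T$, with
\[
\int_0^T\nrm{\tilde u-\hat u}\,dt\leq\eta,\qquad \dist(\tilde u(t),\mathbb{U}^0(t))\leq\eta .
\]
Let $x^a$ and $x^b$ solve \eqref{eq:plant} under $\tilde u$, with $x^a(0)=z$ and $x^b(T)=\hat x(T)$. The cores lie in a fixed compact set. Hence, for small $c$, Gronwall's inequality shows that both solutions exist on $[0,T]$ and stay within $O(\eta)$ of $\hat x$. Here and below, the implied constants do not depend on $\hat x$, $z$, $\beta$, or $c$.

Fix a smooth function $\chi$ that equals $0$ near $0$ and $1$ near $T$. Let $(x,u)$ be the trajectory with output
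\[
y=x_1^a+\chi\,(x_1^b-x_1^a),
\]
which is $C^{n+1}$. By \eqref{eq:flat}, the derivatives of $x_1^b-x_1^a$ of orders $0,\ldots,n$ are $O(\eta)$. The same then holds for $y-x_1^a$, and applying $\Theta_t^{-1}$ shows that $(x,u)$ is within $O(\eta)$ of $(x^a,\tilde u)$. This gives \eqref{eq:steer} for small $c$. Finally, $(x,u)$ equals $(x^a,\tilde u)$ near $0$ and $(x^b,\tilde u)$ near $T$.
\end{proof}

\subsection{A Converse Lyapunov Theorem for Chains}
A \emph{$\delta$-chain} is a sequence $z_0,\ldots,z_K$, $K\geq1$, such that each pair $(z_j,z_{j+1})$ is at distance at most $\delta$ from $\F$. Moving each point by at most $\eta$ produces a $(\delta+\eta)$-chain. We call a compact set $W\ni z^*$ \emph{$\delta$-returning} if each of its points is joined to $z^*$ by a $\delta$-chain \emph{contained in $W$}. We call it \emph{returning} if this holds for every $\delta>0$. The set $\{z^*\}$ is returning.

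\begin{lemma}\label{lem:ret}
The following statements hold.
\begin{enumerate}
\item If $W_k$ is $\delta_k$-returning, $\delta_k\to0$, and $W_k\to W$, then $W$ is returning.
\item Every point of a returning set has a successor in that set.
\item There is a largest returning set $\Gamma$, and $\mathcal{R}\subset\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_k$ be the Hausdorff distance between $W_k$ and $W$, and let $z\in W$. Take a $\delta_k$-chain in $W_k$ that starts within $h_k$ of $z$ and ends at $z^*$. Move its first point to $z$ and its other points to nearest points of $W$. The result is a $(\delta_k+h_k)$-chain in $W$ from $z$ to $z^*$, which proves the first statement. For the second, take a limit point of the second entries of $(1/k)$-chains starting at the given point.

By the second statement, all returning sets lie in $\mathbb{X}^0(0)$. Finite unions of returning sets are returning, and the closure $\Gamma$ of the union of all of them is a limit of such finite unions. Hence $\Gamma$ is returning.

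Now let $x_0\in\mathcal{R}$, and let $x$ recover $x_0$ under $b\equiv1/k$. The paths $x(jT+\cdot)$ belong to $\mathcal{T}_{1/k}$. By Lemma~\ref{lem:compact}, each of their limit points as $j\to\infty$ is a trajectory with output $y_d$, and hence equals $x^*$. Thus $x(jT)\to z^*$. By the same lemma, the endpoint pairs of all paths in $\mathcal{T}_{1/k}$ lie within some $\eta_k$ of $\F$, where $\eta_k\to0$. Stop the sequence $x(jT)$ at an index $j\geq1$ with $\nrm{x(jT)-z^*}\leq1/k$, and replace this last point by $z^*$. The resulting points form an $(\eta_k+1/k)$-returning set that contains $x_0$. These sets are uniformly bounded, and any subsequential limit is returning. Therefore $x_0\in\Gamma$.
\end{proof}

The next lemma is the key step. It shows that any gap between nested returning sets can be crossed without reserve.

\begin{lemma}\label{lem:gap}
Let $W_-\subset W_+$ be returning sets with no returning set strictly between them. Then every point of $W_+$ has a successor in $W_-$.
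\end{lemma}
\begin{proof}
Points of $W_-$ are covered by Lemma~\ref{lem:ret}. Suppose that $z\in W_+\setminus W_-$, and fix $0<\eta<\dist(z,W_-)$. Take a $(1/k)$-chain in $W_+$ from $z$ to $z^*$. Let $p_k$ be its last point at distance greater than $\eta$ from $W_-$, and let $q_k$ be the next point. Let $Z_k$ consist of $W_-$ and all points of the chain after $p_k$. Then $Z_k$ is $(1/k)$-returning and lies within $\eta$ of $W_-$.

Along a subsequence, $Z_k\to Z$, $p_k\to p$, and $q_k\to q\in Z$. The set $Z$ is returning, satisfies $W_-\subset Z\subset W_+$, and omits $z$. Hence $Z=W_-$. Moreover, $(p,q)\in\F$ and $p\in W_+\setminus W_-$. It follows that $W_-\cup\{p\}$ is returning and strictly larger than $W_-$, so it equals $W_+$. Thus $z=p$, and $q\in W_-$ is a successor of $z$.
\end{proof}

\begin{theorem}[Descent at every scale]\label{thm:lyap}
For every Dini gauge $\psi$, there is a bounded lower semicontinuous function $V:\Gamma\to[0,\infty)$, vanishing exactly at $z^*$, with the following property. For every $z\in\Gamma$ and $\varepsilon\in(0,1]$, there are $z',z''\in\Gamma$ such that
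\begin{equation}\label{eq:descent}
\begin{gathered}
\nrm{z'-z}\leq\varepsilon,\qquad (z',z'')\in\F,\\
V(z'')\leq\max\{V(z)-\psi(\varepsilon),0\}.
\end{gathered}
\end{equation}
\end{theorem}
\begin{proof}
\textit{Step 1 (size of a set):} For $d\geq0$ and compact $W\ni z^*$, define
\begin{align*}
g(d)&\coloneqq\int_{\min\{d,1\}}^{1}\frac{\psi(4r)}{r^{N+1}}\,dr,\\
\mu(W)&\coloneqq\int_{\R^N}\bigl[g(\dist(\zeta,W))-g(\nrm{\zeta-z^*})\bigr]\,d\zeta .
\end{align*}
By \eqref{eq:dini}, $g$ is finite and continuous on $[0,\infty)$. It is nonincreasing and vanishes for $d\geq1$. Hence $\mu$ is monotone under inclusion and Hausdorff continuous, and $\mu(\{z^*\})=0$.

Suppose that $W'\subset W$ and that some $z\in W$ has $\dist(z,W')\geq\varepsilon$, where $\varepsilon\in(0,1]$. On the cube $\nrm{\zeta-z}\leq\varepsilon/4$, one has $\dist(\zeta,W)\leq\varepsilon/4$ and $\dist(\zeta,W')\geq3\varepsilon/4$. Consequently,
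\begin{align}
\mu(W)-\mu(W')&\geq\Bigl(\frac{\varepsilon}{2}\Bigr)^{N}\psi(\varepsilon)\int_{\varepsilon/4}^{3\varepsilon/4}\frac{dr}{r^{N+1}}\nonumber\\
&=\frac{2^N(1-3^{-N})}{N}\,\psi(\varepsilon)>\psi(\varepsilon).\label{eq:gain}
\end{align}

\textit{Step 2 (definition of $V$):} By the Hausdorff maximal principle, there is a maximal family $\mathcal{N}$ of returning sets that is totally ordered by inclusion. It contains $\{z^*\}$ and $\Gamma$. For any nonempty subfamily, its intersection and the closure of its union are Hausdorff limits of its members. They are returning by Lemma~\ref{lem:ret}, and they are comparable with every member of $\mathcal{N}$. By maximality, both belong to $\mathcal{N}$.

Each $z\in\Gamma$ therefore lies in a smallest member $W_z$ of $\mathcal{N}$. Set $V(z)\coloneqq\mu(W_z)\leq\mu(\Gamma)$. For $s\geq0$, the set $\{V\leq s\}$ is the largest member of $\mathcal{N}$ with $\mu\leq s$, so it is compact. By \eqref{eq:gain} with $W'=\{z^*\}$, the function $V$ vanishes only at $z^*$.

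\textit{Step 3 (descent):} Put $\theta=V(z)-\psi(\varepsilon)$. If $\theta\leq0$, then \eqref{eq:gain} gives $\nrm{z-z^*}<\varepsilon$, and we take $z'=z''=z^*$. If $\theta>0$, let $W_+$ be the intersection of the members of $\mathcal{N}$ with $\mu\geq\theta$. Let $W_-$ be the closure of the union of those with $\mu<\theta$. Both sets belong to $\mathcal{N}$, and
\[
W_-\subset W_+\subset W_z,\qquad \mu(W_-)\leq\theta\leq\mu(W_+).
\]
Since $\mu(W_z)-\mu(W_+)\leq\psi(\varepsilon)$, \eqref{eq:gain} yields $z'\in W_+$ with $\nrm{z'-z}<\varepsilon$.

Any returning set between $W_-$ and $W_+$ is comparable with all members of $\mathcal{N}$, and hence belongs to $\mathcal{N}$. It equals $W_-$ if its size is less than $\theta$, and $W_+$ otherwise. Lemma~\ref{lem:gap} thus provides a successor $z''\in W_-$ of $z'$, and $V(z'')\leq\mu(W_-)\leq\theta$.
\end{proof}

\begin{remark}
Grading nested compact sets by a continuous size function is borrowed from the theory of Whitney maps and order arcs, and Lemma~\ref{lem:gap} is a dynamical analogue of boundary bumping for continua \cite{in}. The proof uses only that $\F$ is a compact relation on $\R^N$ containing $(z^*,z^*)$. In particular, the dynamics may be chaotic.
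\end{remark}

\subsection{Closed-Loop Guarantees}
\begin{theorem}[Tracking on the maximal set]\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:rate} hold, and let $\phi$ be a Dini gauge. Then $\mathcal{R}=\Gamma$. Moreover, there are a constant $J<\infty$ and a law that selects the input on $[kT,(k+1)T]$ from $x(kT)$ and $b(kT)$ alone, such that the following hold for every $x(0)\in\mathcal{R}$ and every $b\in\mathcal{B}_\lambda$.
\begin{enumerate}
\item The input is $C^1$, and both constraints in \eqref{eq:adm} hold for all $t\geq0$.
\item If $\int_0^{t_1}\phi(b(t))\,dt\geq J$, then $x(t)=x^*(t)$ and $u(t)=u^*(t)$ for all $t\geq t_1+2T$.
\end{enumerate}
In particular, \eqref{eq:div} implies exact tracking after a finite time.
\end{theorem}
\begin{proof}
Let $c$ be given by Lemma~\ref{lem:steer}. Apply Theorem~\ref{thm:lyap} with $\psi(r)=\phi(e^{2\lambda T}r/c)$, and put
\[
J=T\sup_\Gamma V,\qquad \beta_k=e^{-\lambda T}b(kT),\qquad \varepsilon_k=c\beta_k .
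\]
We prove both claims for $x(0)\in\Gamma$. Suppose that $z_k\coloneqq x(kT)\in\Gamma$. If $z_k=z^*$, apply $u^*$ for one period. Otherwise, take $z',z''$ satisfying \eqref{eq:descent} for $(z_k,\varepsilon_k)$ and a path $\hat x\in\mathcal{T}_0$ from $z'$ to $z''$. Then apply the input of Lemma~\ref{lem:steer} with $z=z_k$ and $\beta=\beta_k$. All choices are fixed beforehand as functions of $(z_k,b(kT))$. In both cases, $z_{k+1}\in\Gamma$ and
\begin{equation}\label{eq:Vstep}
V(z_{k+1})\leq\max\{V(z_k)-\psi(\varepsilon_k),0\}.
\end{equation}
By \eqref{eq:rate}, $b(t)\geq\beta_k$ on $[kT,(k+1)T]$, so \eqref{eq:steer} implies \eqref{eq:adm}. The input is $C^1$ because it equals $u^*$ near every sampling instant.

For $k\geq1$ and $t\in[(k-1)T,kT]$, \eqref{eq:rate} gives $b(t)\leq e^{\lambda T}b(kT)$, and hence $\phi(b(t))\leq\psi(\varepsilon_k)$. With $K=\lceil t_1/T\rceil$, we obtain
\[
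\sum_{k=1}^{K}\psi(\varepsilon_k)\geq\frac1T\int_0^{t_1}\phi(b(t))\,dt\geq\sup_\Gamma V .
\]
By \eqref{eq:Vstep}, $z_{K+1}=z^*$. Since $(K+1)T\leq t_1+2T$, the second claim follows. Applying both claims to constant profiles gives $\Gamma\subset\mathcal{R}$, and Lemma~\ref{lem:ret} gives the reverse inclusion.
\end{proof}

\begin{remark}
The first claim does not require \eqref{eq:div}, so the constraints are met even if the reserve never returns. If the physical actuator box has continuous bounds and contains the origin in its interior, the input can be generated by the realization $\dot u=\mathcal{G}(u,t)u_c-\mathcal{F}(u)$ of \cite{apc}, started at $u^*(0)$. Indeed, $\mathcal{G}$ is invertible inside that box, so $u_c=\mathcal{G}^{-1}(\dot u+\mathcal{F}(u))$ is a continuous command. We do not claim a uniform bound on $u_c$, continuity of the law in the sampled data, or Lyapunov stability. When the cores are degenerate, $\mathcal{R}$ may have empty interior, but this restriction applies to every controller.
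\end{remark}

\begin{corollary}[Realization error]\label{cor:error}
Under the hypotheses of Theorem~\ref{thm:main}, let $\sigma\in(0,1]$. There are $\kappa>0$, $J'<\infty$, and a sampled-data law storing one point of $\mathcal{R}$, with the following property. Let $x(0)\in\mathcal{R}$ and $b\in\mathcal{B}_\lambda$, and let the plant receive $u+d$, where $d$ is measurable and unknown with $\nrm{d(t)}\leq\kappa b(t)$. Then $(x,u+d)$ is admissible. If $\int_0^{t_1}\phi(b)\,dt\geq J'$, then $\nrm{x(t)-x^*(t)}\leq\sigma b(t)$ for $t\geq t_1+2T$.
\end{corollary}
\begin{proof}
Take $\beta_k=\sigma e^{-\lambda T}b(kT)$, $\varepsilon_k=c\beta_k/2$, and $\psi(r)=\phi(2e^{2\lambda T}r/(c\sigma))$. Starting at $z_0=x(0)$, generate the stored points $z_{k+1}=z''$ and the paths $\hat x$ from \eqref{eq:descent} as before, with $\hat x=x^*$ once $z_k=z^*$. The preceding budget estimate applies with $J'=T\sup_\Gamma V$.

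Suppose that $\nrm{x(kT)-z_k}\leq\varepsilon_k$. Then $\nrm{x(kT)-\hat x(0)}\leq c\beta_k$, and Lemma~\ref{lem:steer} supplies a planned trajectory from $x(kT)$ to $z_{k+1}$. For $kT\leq s\leq t\leq(k+1)T$, \eqref{eq:rate} gives $\nrm{d(s)}\leq\kappa e^{\lambda T}b(t)$. For a sufficiently small $\kappa<1/2$, Gronwall's inequality therefore bounds the deviation from the plan by $c\sigma e^{-\lambda T}b(t)/2$. At $t=(k+1)T$, this bound equals $\varepsilon_{k+1}$, which closes the induction. It is also less than $\sigma b(t)/2$, so both conclusions follow from \eqref{eq:steer}.
\end{proof}

\section{Sharpness of the Conditions}
We now show that neither \eqref{eq:dini} nor \eqref{eq:rate} can be relaxed in Theorem~\ref{thm:main}. The obstruction is a repelling curve of equilibria with many gates, each of which can absorb a large jump without letting the state pass the next gate.

\begin{lemma}\label{lem:gates}
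Let $N\geq2$ and $\ell>0$, and let $\hat\phi$ be a gauge that violates \eqref{eq:dini}. There are a continuous injective curve $\gamma:\R\to\R^N$, numbers $1>s_1>s_2>\cdots>0$ and $r_k\in(0,1]$, and a smooth vector field $F$ on $\R^N$ with Lipschitz constant at most $\ell$, such that
\begin{enumerate}
\item $\gamma(s)=se_1$ for $s\notin(0,1)$, and the first coordinate of $\gamma(s)$ is positive for $s>0$;
\item $\nrm{\gamma(s)-\gamma(s_k)}>r_k$ whenever $s\leq s_{k+1}$;
\item $\sum_k\hat\phi(\kappa r_k)=\infty$ for every $\kappa>0$;
\item $F$ vanishes on $\gamma(\R)$, and every other forward orbit of $F$ tends to infinity.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\geq1$, let $D_j=(2^{-j},2^{1-j})\times(-2^{-j},2^{-j})^{N-1}$. We deform the first coordinate axis inside each $D_j$.

\textit{Step 1 (a family of cubes):} Fix $j$ and a closed cube of side $R$ in $D_j$ that misses the axis. At level $l\geq0$, divide it into $4^{lN}$ equal cells, and in each cell select the concentric closed cube of half the side. The faces and center of a selected cube lie on the grid hyperplanes of level $l+1$, which all selected cubes of higher levels avoid. Hence two selected cubes are nested or disjoint, and none contains the center of another one of equal or larger size.

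Since $\hat\phi$ is monotone and violates \eqref{eq:dini},
\[
\sum_{l\geq0}4^{lN}\hat\phi(4^{-l-1}R/j)=\infty .
\]
We may thus choose finitely many selected cubes $Q_1,\ldots,Q_M$, with centers $p_i$ and half-sides $\rho_1\geq\cdots\geq\rho_M$, such that
\begin{equation}\label{eq:payoff}
\sum_{i=1}^{M}\hat\phi(\rho_i/j)\geq1 .
\end{equation}

\textit{Step 2 (the curve):} Choose $2^{-j}=a_0<a_1<\cdots<a_M<2^{1-j}$. Put $L_i=\{se_1\mid s\leq a_{i-1}\}$ and
\[
O_i=D_j\setminus(L_i\cup Q_{i+1}\cup\cdots\cup Q_M).
\]
The open set $D_j\setminus L_i$ is star-shaped about $a_ie_1$. The removed cubes form a finite disjoint union of closed cubes inside it. Since $N\geq2$, the set $O_i$ is connected, and it contains both $a_ie_1$ and $p_i$. By the standard homogeneity lemma for connected open sets \cite[\S4]{milnor}, there is a diffeomorphism $\Phi_i$ with compact support in $O_i$ that sends $a_ie_1$ to $p_i$.

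Let $\Psi=\Phi_1\circ\cdots\circ\Phi_M$ on $D_j$. The maps $\Phi_{i+1},\ldots,\Phi_M$ fix $a_ie_1$, while $\Phi_1,\ldots,\Phi_{i-1}$ fix $Q_i$ pointwise. Hence $\Psi(a_ie_1)=p_i$. On $L_i\cap D_j$, the map $\Psi$ equals the bijection $\Phi_1\circ\cdots\circ\Phi_{i-1}$, so $\Psi(L_i\cap D_j)$ misses $Q_i$.

Carry out this construction for every $j$, and let $\Psi$ be the identity elsewhere. Then $\Psi$ is a homeomorphism of $\R^N$ that preserves each $D_j$ and is a diffeomorphism away from the origin. Set $\gamma(s)=\Psi(se_1)$. List the numbers $a_1,\ldots,a_M$ of all the sets $D_j$ in decreasing order as $s_k$, and let $r_k$ be the corresponding half-sides. The first two properties follow, and \eqref{eq:payoff} gives the third.

\textit{Step 3 (the vector field):} On $\R^N\setminus\{0\}$, let $\tilde F$ be the push-forward by $\Psi$ of the field $\xi\mapsto(0,\xi_2,\ldots,\xi_N)$. Choose a smooth function $h>0$ on $\R^N\setminus\{0\}$, constant outside a bounded set, such that $F=h\tilde F$ extends smoothly by zero at the origin. Such an $h$ is obtained by giving sufficiently small weights to a partition of unity on shrinking annuli. The field $F$ is linear outside a bounded set, so multiplying $h$ by a small constant makes it $\ell$-Lipschitz. It vanishes on $\gamma(\R)$. Every forward orbit of $\tilde F$ off this curve tends to infinity, and $h$ has a positive lower bound along it. The corresponding orbit of $F$ therefore also tends to infinity.
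\end{proof}

\begin{theorem}[Sharpness of the gauge and of the rate]\label{thm:sharp}
Let $N=nm\geq2$ and $T>0$. Consider either of the following cases.
\begin{enumerate}
\item The class of profiles is $\mathcal{B}_\lambda$ for any $\lambda>0$, and $\phi$ is any gauge that violates \eqref{eq:dini}.
\item The class consists of the locally Lipschitz profiles with $\dot b\geq-\Lambda(b)b$ almost everywhere, where $\Lambda:(0,1]\to[1,\infty)$ is any unbounded nonincreasing function, and $\phi$ is a suitable Dini gauge depending on $\Lambda$.
\end{enumerate}
Then there are a plant with $n$ blocks of size $m$, a reference, and constant cores satisfying Assumptions~\ref{ass:model} and \ref{ass:ref}, and a state $x_0\in\mathcal{R}$, such that no causal controller recovers $x_0$ under all profiles in the class that satisfy \eqref{eq:div}.
\end{theorem}
\begin{proof}
\textit{Step 1 (bursts):} A \emph{burst} of height $\varepsilon$ and width $\tau$ starts at a time $t_0$ with $b(t_0)\leq\varepsilon$. The reserve rises linearly to $\varepsilon$ in time $\tau$, stays there for time $\tau$, and then decays exponentially at rate $1/\tau$. Thus
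\begin{equation}\label{eq:burst}
b(t_0+t)\leq\varepsilon e^{2-t/\tau},\qquad t\geq0,
\end{equation}
and the plateau contributes $\tau\phi(\varepsilon)$ to \eqref{eq:div}. We claim that there are $\tau_0>0$ and a gauge $\hat\phi$ violating \eqref{eq:dini} such that, for each $r\in(0,1]$, the class permits a burst with
\begin{equation}\label{eq:size}
\tau\leq\tau_0,\qquad \varepsilon\tau\leq r,\qquad \tau\phi(\varepsilon)\geq\hat\phi(r).
\end{equation}
We call it a burst of \emph{size} $r$.

In the first case, take $\tau=\tau_0=1/\lambda$, $\varepsilon=\min\{1,\lambda r\}$, and $\hat\phi(r)=\phi(\lambda r)/\lambda$. In the second, let $\tau_0=1$ and choose $\varepsilon_j\downarrow0$ with $\tau_j\coloneqq1/\Lambda(\varepsilon_j)\leq4^{-j}$ for $j\geq1$. The burst $(\varepsilon_j,\tau_j)$ is permitted because $\Lambda$ is nonincreasing. Define
\[
\phi(r)=\sum_{j:\,\varepsilon_j\leq r}2^{-j}\varepsilon_j^N,\qquad
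\hat\phi(r)=\max_{j:\,\varepsilon_j\tau_j\leq r}\tau_j\phi(\varepsilon_j).
\]
The integral \eqref{eq:dini} for $\phi$ is at most $1/N$. At $r=\varepsilon_j\tau_j$, one has $\hat\phi(r)/r^N\geq2^{-j}\tau_j^{1-N}\geq2^j$. Integration over $[r,2r]$ shows that $\hat\phi$ violates \eqref{eq:dini}.

\textit{Step 2 (the plant):} Apply Lemma~\ref{lem:gates} to $\hat\phi$ with a small $\ell\leq T/(3\tau_0)$, and let $P$ be the time-one map of $F$. The maps $P$ and $P^{-1}$ are $e^\ell$-Lipschitz, and $P-\mathrm{id}$ is $(e^\ell-1)$-Lipschitz.

Choose a real monic polynomial $a$ of degree $n$ with distinct roots in $(2\pi\mathrm{i}/T)\mathbb{Z}$. Let $Y(t)z\in\R^m$ be the solution of $a(d/dt)y=0$ with $(y,\ldots,y^{(n-1)})(0)=z$. It is $T$-periodic. With $\chi$ as in Lemma~\ref{lem:steer}, define on $[0,T]$
\begin{align*}
y_z(t)&=Y(t)z+\chi(t)Y(t)(P(z)-z),\\
H_t(z)&=(y_z(t),\ldots,y_z^{(n-1)}(t)).
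\end{align*}
The map $H_t$ is a fixed invertible matrix function of $t$ applied to $z$, plus a smooth term with Lipschitz constant $O(\ell)$. For small $\ell$, it is therefore a diffeomorphism of $\R^N$ whose inverse is Lipschitz uniformly in $t$. Moreover, $H_0=\mathrm{id}$ and $H_T=P$.

Set $G_i=I$, $f_i=0$ for $i<n$, and $f_n(t,H_t(z))=y_z^{(n)}(t)$. The map $f_n$ is smooth and globally Lipschitz in the state. Near $t=0$ and $t=T$, it equals the constant linear map determined by $a$, so its periodic extension is smooth. With $u=0$, this plant has solutions $H_t(z)$ and period map $P$.

Take $z^*=-e_1$, $y_d(t)=Y(t)z^*$, $x_0=e_1$, and $\mathbb{U}^0=\{0\}$. Let $\mathbb{X}^0$ be a box containing $H_t(\gamma(s))$ for all $t\in[0,T]$ and $\abs{s}\leq1$. Each point of the arc $\gamma([-1,1])$ is its own successor. Hence this arc is returning, and $x_0\in\mathcal{R}$ by Theorem~\ref{thm:main}.

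\textit{Step 3 (effect of one burst):} Suppose that a causal controller recovers $x_0$ under all profiles in the class that satisfy \eqref{eq:div}. Any profile in the class can be made to satisfy \eqref{eq:div} by freezing it after an arbitrary time. By causality, the controller thus determines an admissible, and hence bounded, trajectory for \emph{every} profile in the class.

Start a burst of size $r$ at a multiple $t_0$ of $T$, and let its tail continue forever. Put $z_j=x(t_0+jT)$. Since $\nrm{u}<b$, Gronwall's inequality with \eqref{eq:burst} and \eqref{eq:size} gives
\[
\nrm{z_{j+1}-P(z_j)}\leq C_1re^{-3\ell j},
\]
where $C_1$ depends only on the plant. The successive differences of $P^{-j}(z_j)$ are then at most $C_1e^{\ell}re^{-2\ell j}$. Hence this sequence has a limit $w'$, and
\begin{align*}
\nrm{P^{-j}(z_j)-w'}&\leq C_2re^{-2\ell j},\\
\nrm{z_j-P^j(w')}&\leq C_2re^{-\ell j},
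\end{align*}
with $C_2=C_1e^\ell/(1-e^{-2\ell})$. As $z_j$ is bounded, the fourth property in Lemma~\ref{lem:gates} forces $w'\in\gamma(\R)$. Consequently, $z_j\to w'$ and $\nrm{w'-x(t_0)}\leq C_2r$.

We now build a profile one burst at a time. Let $w$ be the limit point belonging to the profile built so far. Given the size $r$ of the next burst, start it at a multiple $t_0$ of $T$ after the previous plateau, so late that $b(t_0)\leq\varepsilon$ and $\nrm{x(t_0)-w}\leq r$. For the first burst, take $w=x_0$, $t_0=0$, and $b(0)=\varepsilon$. By causality, the trajectory up to $t_0$ is unaffected. With $C=C_2+1$, the new limit point satisfies
\begin{equation}\label{eq:move}
w'\in\gamma(\R),\qquad\nrm{w'-w}\leq Cr .
\end{equation}

\textit{Step 4 (choice of the sizes):} We proceed in phases. During phase $k$, we maintain $w=\gamma(s)$ with $s>s_k$, which holds initially for $k=1$. The closed sets $\gamma((-\infty,s_k])$ and
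\[
A_k=\{\gamma(s)\mid s\geq s_k,\ \nrm{\gamma(s)-\gamma(s_k)}\geq r_k/2\}
\]
are disjoint. Their distance is positive because $\gamma(s)=se_1$ outside $(0,1)$. Fix $\eta_k\in(0,1/2]$ such that $C\eta_k$ is less than this distance.

If $w\in A_k$, use a burst of size $\eta_k$ and remain in phase $k$. By \eqref{eq:move}, the parameter of $w'$ still exceeds $s_k$. If $w\notin A_k$, use a burst of size $r_k/(2C)$. Then $\nrm{w'-\gamma(s_k)}<r_k$, so the parameter of $w'$ exceeds $s_{k+1}$ by Lemma~\ref{lem:gates}, and we pass to phase $k+1$.

The resulting profile belongs to the class. If some phase $k$ never ends, then infinitely many plateaus each contribute at least $\hat\phi(\eta_k)>0$. Otherwise, the plateaus contribute at least $\sum_k\hat\phi(r_k/(2C))=\infty$. Thus \eqref{eq:div} holds. However, at the start of every burst, $x$ is within $1/2$ of a point with positive first coordinate, whereas the first coordinate of $y_d$ is $-1$. Hence $y-y_d\not\to0$, which is a contradiction.
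\end{proof}

For $N\geq2$, Theorems~\ref{thm:main} and \ref{thm:sharp} show that the gauges sought in Problem~\ref{prob} are exactly the Dini gauges. The counterexamples have periodic coefficients. For $n=1$, the time-invariant plant $\dot x=F(x)/T+u$ with $y_d\equiv-e_1$ has the same period map and serves equally well.

\begin{remark}[Asymmetric bounds]
Taking $b$ as the smallest gap matters, since it is not enough that each face recovers at some time. Consider $\dot x_1=x_2$, $\dot x_2=u$ in a fixed bounded state box, with $x(0)=(1,0)$, $y_d=0$, and $-b_-<u<b_+$, where $b_\pm\in\mathcal{B}_\lambda$. Give bursts of height $1$ and width $1/\lambda$ alternately to $b_+$ and $b_-$, while the other bound decays at rate $\lambda$. As in Step~3, a successful causal controller must keep $x$ bounded along each infinite tail. This forces $x_2\to0$, so $\abs{x_2(t_0+t)}=O(e^{-\lambda t})$ uniformly over the bursts. Since $\int_{t_0}^\infty u\,dt=-x_2(t_0)$, it also gives
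\[
\sup_{t\geq t_0}\abs{x_2(t)}\leq\abs{x_2(t_0)}+\delta/\lambda,
\]
where $\delta$ is the value at $t_0$ of the bound that receives no burst. Choosing $b_-(0)$ small and starting the later bursts late enough makes the $k$th burst move $x_1$ by at most $2^{-k-1}$. Then $x_1\geq1/2$ forever, although each bound equals $1$ on a set of infinite measure.
\end{remark}

\section{Illustrative Examples}
Since the law of Theorem~\ref{thm:main} is not explicit, we give two analytical examples in place of simulations. The first shows that $\mathcal{R}$ can be large even without permanent feedback authority. It uses Poincar\'e recurrence in the manner of Lobry \cite{lobry}.

\begin{proposition}[Conservative plants]\label{prop:cons}
Let Assumptions~\ref{ass:model} and \ref{ass:ref} hold, and let $\Omega\subset\R^N$ be open and connected with $z^*\in\overline{\Omega}$. Suppose that the solutions from $\Omega$ under $u^*$ stay in $\mathbb{X}^0(t)$ on $[0,T]$. Suppose also that their period map $P$ sends $\Omega$ into itself and preserves a measure with a positive continuous density on $\R^N$. Then $\overline{\Omega}\subset\mathcal{R}$.
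\end{proposition}
\begin{proof}
Let $B\subset\Omega$ be an open ball of diameter at most $\delta$. The sets $P^k(B)$ have equal positive measure and lie in a bounded set, so two of them meet. As $P$ is injective, there are $w\in B$ and $k\geq1$ with $P^k(w)\in B$. For any $z,z'\in B$, the sequence $z,P(w),\ldots,P^{k-1}(w),z'$ is then a $\delta$-chain. By connectedness, any two points of $\Omega$ are joined by a $\delta$-chain in $\Omega$. Hence $\overline{\Omega}$ is $2\delta$-returning for every $\delta>0$, and Theorem~\ref{thm:main} applies.
\end{proof}

Consider a frictionless fully actuated arm with joint angles $q\in\R^m$, smooth positive definite inertia $M(q)$, and a smooth potential that tends to infinity with $\nrm{q}$, such as gravity plus joint springs. Its free motion preserves the energy and the measure $\det M(q)\,dq\,d\dot q$. Any initial state and any equilibrium, stable or not, lie in one bounded component $\Omega$ of an open energy sublevel set. Take a state core containing $\Omega$, and take $\mathbb{U}^0=\{0\}$. For each $p>2m$, one causal law then brings the arm exactly to that equilibrium under every $b\in\mathcal{B}_\lambda$ with $\int_0^\infty b^p\,dt=\infty$. The free motion during the outages may be chaotic.

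The second example shows that an individual plant may need less than \eqref{eq:dini}. It is a counterpart of \cite{ssy} for moving bounds and has no state constraints.

\begin{proposition}[Linear plants]
Let $\dot x=Ax+Bu$ be controllable, with no eigenvalue of $A$ in the open right half-plane, and let $\nrm{u(t)}<b(t)$ with $b\in\mathcal{B}_\lambda$. One sampled-data law without preview steers every initial state to zero in finite time whenever $\int_0^\infty b\,dt=\infty$. If $A$ has an eigenvalue on the imaginary axis and this integral is finite, then some initial state cannot be made to converge to zero by any admissible input.
\end{proposition}
\begin{proof}
Fix $T>0$. Choose real coordinates in which $A$ is block upper triangular, with diagonal blocks in real normal form of size one or two. The diagonal blocks of $e^{AT}$ do not increase Euclidean length. By controllability, there is $c>0$ such that
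\[
x((k+1)T)=e^{AT}(x(kT)+d_k)
\]
can be achieved with $\nrm{u}<e^{-\lambda T}b(kT)$, for any $d_k$ of Euclidean length at most $cb(kT)$. Choose $d_k$ in the last nonzero block of $x(kT)$ so as to shorten that block as much as possible. The later blocks remain zero. By \eqref{eq:rate}, $\sum_kb(kT)=\infty$, so the blocks vanish one after another in finite time. For the converse, let $v$ be a left eigenvector for an eigenvalue on the imaginary axis. Then $\abs{vx(t)}$ changes at a rate $O(b(t))$, and it cannot tend to zero if it is initially large.
\end{proof}

\section{Conclusions}
For known block strict-feedback plants with periodic references and cores, every state that is recoverable under each constant reserve is also recoverable under an unannounced, vanishing one. It suffices that the reserve contracts at most exponentially and has a divergent integral in a fixed Dini gauge, whose critical exponent is the state dimension. With at least two states, neither requirement can be weakened over the class of plants with periodic coefficients. The exponential rate condition of \cite{apc} thus has a meaning independent of the input realization, whereas a positive floor is not needed. Aperiodic references and the computation of the Lyapunov function remain open.

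\end{document}
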